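# An Uncertainty Principle for the Minimax Estimation of Linear Functionals in the Gaussian Convolution Model

Claude

*Autonomous unpublished manuscript*

We observe $n$ independent copies of $X+\varepsilon$, where $X$ has an arbitrary unknown density $g$ and $\varepsilon$ is independent of $X$ with standard Gaussian density $\phi$. Matias and Taupin studied the pointwise minimax risk $R_n$ for estimating $\Gamma_f(y)=\int f(x)g(x)\phi(y-x)\,dx$ when $f$ is polynomial or trigonometric. We ask how small the choice of $f$ can make this risk. For a fixed continuous $f$ of polynomial growth, $\sqrt n R_n$ is bounded by a power of $\log n$, even along a subsequence, only if $f$ is a polynomial. At a given sample size, different rates appear. Fix $0<a<1$. Among continuous $f$ with $|f|\le1$ and $|f(y)|\ge a$, the least risk has exact order $(\log\log n)^{1/4}/\sqrt n$. Among continuous $f$ with values in $[0,1]$ that rise by at least $a$ between two given points at distance $d$, it equals $n^{-1/2}(\log n)^{(\arcsin a)^2/d^2+o(1)}$. The lower bounds rest on a sharp local form of Hardy's uncertainty principle.

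*Key words:* convolution model, linear functionals, minimax risk, Hardy's uncertainty principle, entire functions of exponential type, harmonic measure.

*Mathematics Subject Classification:* 62G05, 62G20, 62C20, 42A38, 30D15.

## 1. Introduction

We observe

$$Y_k=X_k+\varepsilon_k,\qquad k=1,\dots,n,$$

where the $X_k$ have an unknown density $g$, the $\varepsilon_k$ have the standard Gaussian density $\phi$, and all these variables are independent. For a known function $f$, put

$$\Gamma_f(y)=\int f(x)g(x)\phi(y-x)\,dx .$$

Then $\Gamma_1=h$ is the density of the observations, and $\Gamma_f(y)/h(y)=\mathbb E(f(X)\mid Y=y)$. This conditional expectation enters Taupin's estimator for errors-in-variables regression [12], and it is the basic object of empirical Bayes methods.

Matias and Taupin [7] treated polynomial and trigonometric $f$. They pointed out that the two rates are very different, although both families consist of entire functions. We ask the converse question: *which functions $f$ are the easiest, and what does a fast rate force on $f$?* The question is tied to the form of $\Gamma_f$. Its integrand $f\phi(\cdot-y)$ decays like the noise density, while a fast rate requires it to be about as smooth as the noise density. This is the critical case of Hardy's uncertainty principle.

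**Minimax risks.** Let $\mathcal F$ be the set of continuous real functions on $\mathbb R$ with at most polynomial growth. For $f\in\mathcal F$ the functional exists for every density $g$, and we set

$$R_n(f,y_0)=\inf_{T_n}\sup_g\ \mathbb E^{1/2}[T_n-\Gamma_f(y_0)]^2 .$$

The infimum is over all estimators and the supremum over all densities. For $\delta>0$ we also consider the easiest function near $f$,

$$R_n^\delta(f,y_0)=\inf\{R_n(f_1,y_0):\ f_1\in\mathcal F,\ \|f_1-f\|_\infty\le\delta\}.$$

Replacing $f$ by such an $f_1$ changes $\mathbb E(f(X)\mid Y=y)$ by at most $\delta$, for every $g$ and $y$.

We write $z=x+iy$ for a complex variable and $\lambda_n=\log\log n$. For $\sigma\ge0$, let $\mathcal B_\sigma$ be the set of $b\in\mathcal F$ that extend to entire functions with

$$|b(z)|\le K(1+|z|)^ke^{\sigma|y|}\quad\text{for some }K,k.$$

By the Paley–Wiener–Schwartz theorem, this means that the spectrum of $b$ lies in $[-\sigma,\sigma]$. In particular, $\mathcal B_0$ consists of the polynomials.

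**Previous results.** By [7] and [12], $\sqrt nR_n(f,y_0)$ has order $(\log n)^{(2\ell+1)/4}$ for a polynomial of degree $\ell$. For a sine or cosine polynomial of degree $\ell$, the bounds in [7] have order $\exp(\ell\sqrt{\log n})$, up to a factor $(\log n)^{1/4}$. Butucea and Comte [2] and Pensky [9] treat general linear functionals of $g$ under assumptions on the Fourier transform of the integrand. Kang, Polyanskiy and Teh [5] bound the empirical Bayes regret for polynomial, Hölder and analytic $f$ under light-tailed priors. These works derive a rate from properties of $f$. We know of no result in this model that derives the properties from the rate, or that minimizes the risk over $f$.

Our reduction to linear estimators is a version of the duality between two-point bounds and estimators developed by Donoho and Liu [3] and Polyanskiy and Wu [10]. The latter also use complex analysis to evaluate such bounds in other models.

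Hardy's theorem [4] states that if a function and its Fourier transform are both $O(\phi)$, then the function is a multiple of $\phi$. Quantitative versions are given in [8], [11] and [13], and [11] includes one involving integrals over bounded intervals. We need the sharp dependence on the length of the interval where the first bound holds (Lemma 2.3), which we have not found in this literature.

**Results.** First, we determine the fastest rates at a given sample size. For small enough fixed $\delta>0$ they compare with the rates of [7] as follows.

| $f$ | $\sqrt nR_n(f,y_0)$, from [7] | $\sqrt nR_n^\delta(f,y_0)$ |
|---|---|---|
| nonzero constant | $(\log n)^{1/4}$ | $\lambda_n^{1/4}$ |
| polynomial of degree $\ell\ge1$ | $(\log n)^{(2\ell+1)/4}$ | $(\lambda_n\log\lambda_n)^{(2\ell+1)/4}$ |
| sine or cosine polynomial of degree $\ell\ge1$ | $e^{(\ell+o(1))\sqrt{\log n}}$ | $(\log n)^{\ell^2/4+o(1)}$ |

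For any $f\in\mathcal F$ and all but countably many $\delta$, the exponent of $\log n$ in the last column is $\sigma^2/4$, where $\sigma$ is the least bandwidth needed to approximate $f$ uniformly within $\delta$. The functions achieving these rates depend on $n$. They define slightly different estimands, and they do not give faster estimators of $\Gamma_f(y_0)$ itself.

Secondly, we show that for a fixed $f\in\mathcal F$ the two families of [7] are extremal. Only polynomials have a rate within a power of $\log n$ of $n^{-1/2}$. For any other $f\in\mathcal F$ there is $c>0$ such that $\sqrt nR_n(f,y_0)\ge\exp(c\sqrt{\log n})$ infinitely often.

Section 2 relates the risk to entire functions. Sections 3 and 4 contain the upper and lower bounds, and Section 5 the results for a fixed function. The theorems are proved in Sections 6 and 7, and the technical lemmas in Section 8. The letters $C$ and $c$ denote positive constants that may change from line to line.

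## 2. Some Properties of the Minimax Risk

The risk is absolutely homogeneous in $f$ and satisfies

$$R_n(f,y_0)=R_n(f(\cdot+y_0),0),\qquad |R_n(f_1,y_0)-R_n(f_2,y_0)|\le\|f_1-f_2\|_\infty. \tag{1}$$

The estimator $n^{-1}\sum_k u(Y_k)$ has mean $\int(u*\phi)g$. Its variance is at most $\|u\|_2^2/n$, since $h\le1$. This gives the following bound.

**Lemma 2.1.** *For $f\in\mathcal F$ and real $u\in\mathbb L_2(\mathbb R)$,*

$$R_n(f,y_0)\le\|f\phi(\cdot-y_0)-u*\phi\|_\infty+n^{-1/2}\|u\|_2 .$$

Conversely, a small risk makes $f$ close to an entire function.

**Lemma 2.2.** *Let $f\in\mathcal F$ and $B>0$ satisfy $\sqrt nR_n(f,0)\le B$ and $\|f\phi\|_\infty\le B$. Then there is an entire function $F$, real on $\mathbb R$, such that for an absolute constant $C$,*

$$|F(x)-f(x)|\le CBn^{-1/2}e^{x^2/2},\qquad x\in\mathbb R, \tag{2}$$

$$|F(z)|\le CB(1+|x|)e^{x^2/2},\qquad z\in\mathbb C, \tag{3}$$

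$$\int|F(iy)|^2\,dy\le CB^2. \tag{4}$$

If $B\le n^{1/4}$, then (2) gives

$$|F(x)-f(x)|\le Cn^{-1/8}\qquad\text{for }|x|\le\tfrac12\sqrt{\log n}. \tag{5}$$

So a bound on $f$ passes to $F$, but only on a finite interval. The next lemma shows what remains of Hardy's theorem in this situation.

**Lemma 2.3.** *For every $\eta>0$ there are $c,\Lambda_0>0$ with the following property. Let $L>0$, $\Lambda\ge\Lambda_0$ and $N\ge\sqrt L\,e^{\Lambda}$. Let $v$ be subharmonic in a neighborhood of the closed upper half-plane, with*

$$v\le0\ \text{ on }[-N,N],\qquad v(z)\le L+x^2/2\ \text{ for }y\ge0.$$

*Then*

$$v(z)\le(1+\eta)\sqrt{2L/\Lambda}\;y\qquad\text{for }y\ge0,\ |z|\le c\sqrt{L\Lambda}.$$

**Remark 1.** Letting $\Lambda\to\infty$ gives $v\le0$, which is the main step in Hardy's theorem. The constant $\sqrt2$ is optimal: with a smaller one, the proof of Theorem 4.1 would contradict Theorem 3.1 for $b(x)=\cos x$.

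## 3. Upper Bounds

We begin with band-limited functions, which include the trigonometric polynomials.

**Theorem 3.1.** *Let $b\in\mathcal B_\sigma$ and $\gamma>\sigma^2/4$. There are $c>0$ and functions $f_n\in\mathcal F$, with $f_n-b$ compactly supported, such that*

$$\|f_n-b\|_\infty=O\big((\log n)^{-c}\big)\quad\text{and}\quad \sqrt nR_n(f_n,y_0)=o\big((\log n)^\gamma\big)\ \text{ for every }y_0 .$$

For polynomials the exponent $\gamma$ can be arbitrarily small, and we give a finer bound. Put

$$\psi_{n,0}=\lambda_n^{1/4},\qquad \psi_{n,\ell}=(\lambda_n\log\lambda_n)^{(2\ell+1)/4}\quad(\ell\ge1).$$

**Theorem 3.2.** *Let $P$ be a polynomial of degree $\ell\ge0$, and let $\delta>0$. There are $f_n\in\mathcal F$ with $\|f_n-P\|_\infty\le\delta$ such that $\sqrt nR_n(f_n,y_0)=O(\psi_{n,\ell})$ for every $y_0$.*

**Remark 2.** The functions $f_n$ do not depend on $y_0$, and the bounds are attained by estimators of the form $n^{-1}\sum_k u(Y_k)$. Both $f_n$ and $u$ come from a convex separation argument. We have no closed form for them.

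## 4. Lower Bounds and Exact Rates

### 4.1. Lower bounds.

The first result is the converse of Theorem 3.1.

**Theorem 4.1.** *Let $\gamma>0$, and let $f_n$ be continuous functions with $|f_n(x)|\le K(1+|x|)^k$ for fixed $K$ and $k$. Suppose that $\sqrt nR_n(f_n,y_0)\le(\log n)^\gamma$ for infinitely many $n$. Then, along a subsequence of these $n$, $f_n$ converges locally uniformly to an element of $\mathcal B_{2\sqrt\gamma}$.*

**Theorem 4.2.** (i) *There is an absolute constant $c>0$ with the following property. For $0<a\le1$ and $n\ge n_0(a)$, every continuous $f$ with $\|f\|_\infty\le1$ and $|f(y_0)|\ge a$ satisfies*

$$\sqrt nR_n(f,y_0)\ge c\,a^{3/2}\lambda_n^{1/4}.$$

(ii) *If $P$ is a polynomial of degree $\ell\ge1$ and $\delta>0$, then*

$$\liminf_{n\to\infty}\ \sqrt nR_n^\delta(P,y_0)/\psi_{n,\ell}>0.$$

### 4.2. Exact rates.

Theorems 3.2 and 4.2 give the first two rows of the table. For the last assertion below, apply Theorem 3.2 with $P=(1+a)/2$ and $\delta=(1-a)/2$.

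**Corollary 4.1.** *Let $P$ be a polynomial of degree $\ell$ and let $\delta>0$, with $\delta<|P|$ if $\ell=0$. Then $\sqrt nR_n^\delta(P,y_0)\asymp\psi_{n,\ell}$. Moreover, for $0<a<1$,*

$$\inf\{R_n(f,y_0):\ f\in\mathcal F,\ \|f\|_\infty\le1,\ |f(y_0)|\ge a\}\asymp(\log\log n)^{1/4}/\sqrt n .$$

For a general $f\in\mathcal F$, let $E_\sigma(f)=\inf_{b\in\mathcal B_\sigma}\|f-b\|_\infty$. With $\inf\emptyset=\infty$, define

$$\sigma_-=\inf\{\sigma:E_\sigma(f)\le\delta\},\qquad\sigma_+=\inf\{\sigma:E_\sigma(f)<\delta\}.$$

The intervals $(\sigma_-,\sigma_+)$ belonging to different values of $\delta$ are disjoint. Hence $\sigma_-=\sigma_+$ for all but countably many $\delta$.

**Corollary 4.2.** *For $f\in\mathcal F$ and $\delta>0$, the lower and upper limits of*

$$\frac{\log^+\big(\sqrt nR_n^\delta(f,y_0)\big)}{\log\log n}$$

*lie in $[\sigma_-^2/4,\ \sigma_+^2/4]$. In particular, let $f(x)=\sum_{j\le\ell}\beta_j\cos jx$ or $\sum_{j\le\ell}\beta_j\sin jx$, with $\ell\ge1$ and $0<\delta<|\beta_\ell|/2$. Then*

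$$R_n^\delta(f,y_0)=n^{-1/2}(\log n)^{\ell^2/4+o(1)}.$$

**Remark 3.** For $f(x)=|x|$, scaling gives $E_\sigma(f)=E_1(f)/\sigma$, and $E_1(f)=0.2801\ldots$ is Bernstein's constant (see [6]). The exponent is therefore $(E_1(f)/2\delta)^2$ for every $\delta>0$.

When $0\le f\le1$, the quantity $\mathbb E(f(X)\mid Y=y_0)$ is a smoothed posterior probability. The next result gives the least risk for its numerator when $f$ is required to distinguish two given values of $X$.

**Corollary 4.3.** *Fix $0<a<1$ and $x_1<x_2$, and put $d=x_2-x_1$. Then*

$$\inf\{R_n(f,y_0):\ f\in\mathcal F,\ 0\le f\le1,\ f(x_2)-f(x_1)\ge a\}=n^{-1/2}(\log n)^{(\arcsin a)^2/d^2+o(1)} .$$

## 5. Rates for a Fixed Function

**Theorem 5.1.** *If $f\in\mathcal F$ is not a polynomial, then*

$$\lim_{n\to\infty}\frac{\log\big(\sqrt nR_n(f,y_0)\big)}{\log\log n}=\infty .$$

Together with [7], this shows that for nonzero $f\in\mathcal F$ the limit always exists and belongs to $\{\frac14,\frac34,\frac54,\dots,\infty\}$. The density $h$ is thus the easiest of these functionals, and none is estimable at the rate $n^{-1/2}$.

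**Remark 4.** Some growth restriction is needed. For $f(x)=\sinh(x)/x$, the functional $\Gamma_f(y_0)$ is the expectation of the bounded variable $\frac12e^{y_0Z+Z^2/2}\mathbf 1_{|Z|\le1}$, where $Z=Y_1-y_0$.

On the next scale, the rate determines the radius of the spectrum, $\tau(f)=\inf\{\sigma:f\in\mathcal B_\sigma\}\in[0,\infty]$. This radius vanishes only for polynomials.

**Theorem 5.2.** *For every $f\in\mathcal F$,*

$$\limsup_{n\to\infty}\frac{\log^+\big(\sqrt nR_n(f,y_0)\big)}{\sqrt{\log n}}=\tau(f).$$

The inequality $\le$ is a standard calculation for the sine kernel estimator of [12]. The content of the theorem is the reverse inequality.

The last result shows that Theorem 5.1 holds with no universal speed of divergence, and that the upper limit in Theorem 5.2 need not be a limit.

**Theorem 5.3.** *Let $\omega_n\to\infty$. In the space of bounded uniformly continuous functions with the uniform norm, the functions satisfying*

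$$\sqrt nR_n(f,y_0)<(\log n)^{\omega_n}\quad\text{for infinitely many }n$$

*form a dense $G_\delta$ set. In particular, some of them are not polynomials.*

## 6. Proofs of Upper and Lower Bounds

We use two facts about the harmonic measure $\omega_z$.

**[H1]** Suppose that a domain lies on one side of a line, and that $z$ is at distance $d$ from this line. On the part of the boundary lying in the line, $\omega_z$ has density at most $1/(\pi d)$, by comparison with the half-plane. For $\chi\ge0$ defined on that part, Jensen's inequality then gives

$$\int\log^+\chi\,d\omega_z\le\tfrac12\log\big(1+\|\chi\|_2^2/(\pi d)\big).$$

**[H2]** In a quarter-disc of radius $\varrho$ centered at $0$, the arc has harmonic measure at most $C|z|^2/\varrho^2$ for $|z|\le\varrho/2$. This follows by mapping to a half-disc with $z\mapsto z^2$.

The next lemma underlies both the upper bounds and Lemma 2.3. For $\Lambda\ge4$, let

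$$Q=\{w=s+it:\ |s|\le\Lambda-1,\ 0\le t\le\pi/2\}.$$

**Lemma 6.1.** *Let $q,M\ge0$, $L\in\mathbb R$, and $\chi\ge0$ with $\|\chi\|_2\le1$. Let $V$ be subharmonic near $Q$. Suppose that $V\le0$ on the bottom side, that $V\le Me^{2\Lambda}$ on the vertical sides, and that*

$$V(s+i\pi/2)\le\tfrac q2\sinh^2s+L+\log^+\chi(s).$$

*Then, for $|s|\le1$ and $0\le t<\pi/2$,*

$$V(w)\le\frac{2L}{\pi}t+\frac{q\Lambda}{2\pi}\cosh2s\,\sin2t+C\big(q+M+|L|e^{-2\Lambda}\big)t+\frac12\log\Big(1+\frac{\|\chi\|_2^2}{\pi/2-t}\Big),$$

*where $C$ is absolute.*

### 6.1. Proofs of upper bounds.

Put $N=3\sqrt{\log n}$ and fix $\kappa\in(1,2]$. For a real signed measure $\nu$ on $[-N,N]$, with total variation $\|\nu\|$, define

$$G(\zeta)=\int e^{i\zeta x}\,d\nu(x),\qquad\|\nu\|_*^2=\int_{-N/2}^{N/2}|G(it)|^2e^{-\kappa t^2}dt .$$

We call $\nu$ *$\alpha$-admissible* if $\|\nu\|\le1$ and $\|\nu\|_*\le\alpha$. The first two steps are common to both theorems.

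*Step 1: Duality.* Let $b\in\mathcal F$ and let $(\delta_n)$ be a bounded positive sequence. Suppose that $|\int b\,d\nu|\le\delta_n$ for every $\alpha_n$-admissible $\nu$. We claim that there is $f_n\in\mathcal F$, with $f_n-b$ compactly supported, such that

$$\|f_n-b\|_\infty\le\delta_n,\qquad\sqrt nR_n(f_n,y_0)=O(1+\delta_n/\alpha_n)\ \text{ for every }y_0. \tag{6}$$

Put $A=\delta_n/\alpha_n$. By homogeneity, every $\nu$ satisfies

$$\int b\,d\nu\le\delta_n\|\nu\|+A\|\nu\|_* . \tag{7}$$

For real $p\in\mathbb L_2[-N/2,N/2]$, let $F_p(x)=\int p(t)e^{xt-\kappa t^2/2}dt$. The set $\{F_p:\|p\|_2\le A\}$ is convex and compact in $C[-N,N]$. Its sum with the closed ball of radius $\delta_n$ is therefore closed and convex, and the support function of this sum is the right-hand side of (7). By the Hahn–Banach theorem, $b$ belongs to the sum.

Thus some $p$ satisfies $\|p\|_2\le A$ and $|F_p-b|\le\delta_n$ on $[-N,N]$. Extend $F_p-b$ from this interval to a continuous compactly supported function bounded by $\delta_n$, and add $b$. The resulting function $f_n$ equals $F_p$ on $[-N,N]$.

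Given $y_0$, define

$$u(y_0+t)=p(t)e^{y_0t-(\kappa-1)t^2/2}\,\mathbf 1_{|t|\le N/2}.$$

Then $\|u\|_2=O(A)$ and $u*\phi=F_p\,\phi(\cdot-y_0)$. So $f_n\phi(\cdot-y_0)-u*\phi$ vanishes on $[-N,N]$.

For $|x|>N$ and large $n$, the point $x$ is at distance at least $\sqrt{\log n}$ from the support of $u$. The Cauchy–Schwarz inequality gives $|u*\phi(x)|\le\|u\|_2\,n^{-1/2}$. Also $f_n(x)\phi(x-y_0)=O(n^{-1/2})$ uniformly in $|x|>N$. Lemma 2.1 now gives (6).

*Step 2: A bound for admissible measures.* For $\sigma>0$, put

$$\Lambda=\log\frac N{2\sigma},\qquad m=\frac{\kappa\sigma^2\Lambda}2,\qquad\alpha=\sqrt\sigma\,e^{-m}, \tag{8}$$

and assume $\Lambda\ge4$. Let $\nu$ be $\alpha$-admissible, and let $V(w)=\log|G(\pm\sigma\cosh w)|$.

On $Q$ we have $|\sigma\cosh w|\le N/2$, so $V\le N^2/2=2\sigma^2e^{2\Lambda}$. On the bottom side the argument of $G$ is real, so $V\le0$. On the top side,

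$$V=\tfrac12\kappa\sigma^2\sinh^2s-m+\log\chi(s),\qquad\chi(s)=e^m|G(\pm i\sigma\sinh s)|\,e^{-\kappa\sigma^2\sinh^2s/2}.$$

Moreover $\int\chi^2ds\le\int\chi^2\cosh s\,ds\le e^{2m}\alpha^2/\sigma=1$. We apply Lemma 6.1 with $q=\kappa\sigma^2$, $L=-m$ and $M=2\sigma^2$. For $|s|\le1$ and $0\le t<\pi/2$, it gives

$$|G(\pm\sigma\cosh w)|\le\frac{Ce^{C\sigma^2}}{\sqrt{\pi/2-t}}\exp\Big\{\frac m\pi(\cosh2s\,\sin2t-2t)\Big\}. \tag{9}$$

**6.1.1.** *Proof of Theorem* 3.1 (band-limited functions). Choose $\sigma_1>\sigma$ and $\kappa\in(1,2]$ with $\kappa\sigma_1^2/4<\gamma$. Use (8) with $\sigma_1$ in place of $\sigma$, so that $m=\kappa\sigma_1^2\lambda_n/4+O(1)$.

Fix $t_0\in(0,\pi/2)$ with $\sigma_1\cos t_0>\sigma$. Since $\sin2t<2t$ for $t>0$, there is $s_0\in(0,1)$ such that $\cosh2s_0\sin2t-2t\le-c$ on $[t_0,\pi/2]$. Let

$$\mathcal D=\{\pm\sigma_1\cosh w:\ |s|\le s_0,\ t_0\le t\le\pi/2\}.$$

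This is the part of an elliptic disc lying between the two branches of a hyperbola. It does not depend on $n$, and it contains $[-\sigma,\sigma]$ in its interior. Its boundary is the image of the sides $s=\pm s_0$ and $t=t_0$. The singularity in (9) is integrable, so

$$\int_{\partial\mathcal D}|G|\,|d\zeta|\le Ce^{-cm}.$$

There is a distribution $T$ supported in $[-\sigma,\sigma]$ such that $b(x)=\langle T,e^{ix\,\cdot}\rangle$. Hence $\int b\,d\nu=\langle T,G\rangle$. This quantity is bounded in terms of finitely many derivatives of $G$ near $[-\sigma,\sigma]$. By Cauchy's formula on $\partial\mathcal D$, its modulus is at most $\delta_n=Ce^{-cm}$. Finally, $\delta_n/\alpha=O(e^m)=o((\log n)^\gamma)$, and (6) gives the theorem. □

**6.1.2.** *Proof of Theorem* 3.2 (polynomial functions). Take $\kappa=2$ and $m_n=1+\ell\log\lambda_n$. Put $\sigma^2=Km_n/\lambda_n$, where $K\ge3$ will be chosen below. In (8) we then have $\Lambda\sim\lambda_n/2$. For large $n$ it follows that $\sigma\le1$ and $m\ge Km_n/3\ge1$.

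Let $\varrho=\sigma/(4m)$. A point $\zeta$ with $|\zeta|=\varrho$ and $\operatorname{Re}\zeta\ne0$ can be written as

$$\zeta=\pm\sigma\cosh\big(s+i(\pi/2-\theta)\big),\qquad0<\theta\le\pi/2,\qquad\sinh^2s+\sin^2\theta=(4m)^{-2}.$$

Therefore $|s|\le1$, $\theta\le1/m$ and $|\operatorname{Re}\zeta|\le2\sigma\theta$. The expression in braces in (9) is at most $-m+C$, so

$$|G(\zeta)|\le C\alpha\,|\operatorname{Re}\zeta|^{-1/2}.$$

Cauchy's formula on this circle gives $|G^{(j)}(0)|\le C\alpha\varrho^{-j-1/2}$ for $j\le\ell$. Since $\int x^jd\nu=i^{-j}G^{(j)}(0)$ and $\varrho\le1$,

$$\Big|\int P\,d\nu\Big|\le\delta_n:=C\alpha\varrho^{-\ell-1/2},$$

with $C$ depending only on $P$. Next,

$$\delta_n\le Ce^{-m}m^{\ell+1/2}\sigma^{-\ell}\le Ce^{-m/2}\lambda_n^{\ell/2}\le Ce^{-K/6}.$$

We fix $K$ so that the last quantity is at most $\delta$. Then $\delta_n/\alpha=C(4\sigma\Lambda)^{\ell+1/2}=O(\psi_{n,\ell})$, and (6) completes the proof. □

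### 6.2. Proofs of lower bounds.

By (1) we may take $y_0=0$. In this subsection $N=\frac12\sqrt{\log n}$, and Lemma 2.3 is always applied with $\Lambda=\log(N/\sqrt L)$. In each case $L=O(\lambda_n)$ and $L\to\infty$, so $\Lambda\sim\lambda_n/2$. The functions given by Lemma 2.2 are real on $\mathbb R$, so bounds in the upper half-plane extend to the lower one.

**6.2.1.** *Proof of Theorem* 4.1. We may assume $k\ge1$. For large $n$ in the given set, let $F_n$ be given by Lemma 2.2 for $f_n$, with $B=(\log n)^\gamma$. By (5), there is a fixed $K_1$ such that

$$v(z)=\log|F_n(z)|-\log(K_1|z+i|^k)$$

is nonpositive on $[-N,N]$. By (3), $v(z)\le L+x^2/2$ for $y\ge0$, with $L=\gamma\lambda_n+C$.

We have $\sqrt{2L/\Lambda}\to2\sqrt\gamma$ and $L\Lambda\to\infty$. Lemma 2.3, with $\eta$ arbitrarily small, shows that $(F_n)$ is locally bounded and that

$$\limsup|F_n(z)|\le K_1|z+i|^ke^{2\sqrt\gamma\,y},\qquad y\ge0 .$$

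By Montel's theorem a subsequence converges locally uniformly, and its limit belongs to $\mathcal B_{2\sqrt\gamma}$. By (5), $f_n$ has the same limit on $\mathbb R$. □

**6.2.2.** *Proof of Theorem* 4.2 (i). Fix $\beta\in(0,1]$ and suppose that $\sqrt nR_n(f,0)\le B=\beta\lambda_n^{1/4}$. Below, $n$ is large in terms of $a$ and $\beta$, and all constants are absolute. Lemma 2.2 and (5) give $F$ with $|F|\le2$ on $[-N,N]$ and $|F(0)|\ge a/2$.

Since $1+|x|\le2e^{x^2/2}$, Lemma 2.3 applies to $v=\frac12\log|F/2|$ with $L=\log\lambda_n$ and $\eta=1$. It gives

$$\log|F/2|\le CL\qquad\text{for }|z|\le\varrho=c\sqrt{L\lambda_n}.$$

We improve this bound by using (4). In each quarter of this disc, [H1] and [H2] give

$$\log|F(z)/2|\le CL\frac{|z|^2}{\varrho^2}+\frac12\log\Big(1+\frac{CB^2}{|x|}\Big),\qquad|z|\le\varrho/2.$$

On the circle $|z|=\sqrt{\lambda_n}$ we obtain $|F(z)|\le C(1+\lambda_n^{1/4}|x|^{-1/2})$. The mean of $|F|$ on this circle is therefore bounded. By Cauchy's formula,

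$$|F'(z)|\le C\lambda_n^{-1/2}\qquad\text{for }|z|\le\tfrac12\sqrt{\lambda_n}.$$

Hence $|F(iy)|\ge a/4$ for $|y|\le ca\sqrt{\lambda_n}$. Now (4) gives $B^2\ge ca^3\sqrt{\lambda_n}$, that is, $\beta\ge c_1a^{3/2}$ for an absolute $c_1\le1$. The choice $\beta=c_1a^{3/2}/2$ is thus impossible for large $n$. □

**6.2.3.** *Proof of Theorem* 4.2 (ii). Let $\|f-P\|_\infty\le\delta$, and suppose that $\sqrt nR_n(f,0)\le B=\beta\psi_{n,\ell}$ with $\beta\in(0,1]$ fixed. The constants now depend only on $P$ and $\delta$.

Take $F$ from Lemma 2.2 and put $D=(F-P)/(1+\delta)$. For large $n$ we have $|D|\le1$ on $[-N,N]$, by (5). By (3),

$$|D(z)|e^{-y/\lambda_n}\le C\lambda_n^{\ell+1}e^{x^2},\qquad y\ge0.$$

Lemma 2.3 applies to $v=\frac12(\log|D|-y/\lambda_n)$ with $L=(\ell+1)\log\lambda_n$, and gives

$$\log|D(iy)|\le C\sqrt{\frac{\log\lambda_n}{\lambda_n}}\;y,\qquad0\le y\le c\sqrt{\lambda_n\log\lambda_n}.$$

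Let $y_n=c_1\sqrt{\lambda_n\log\lambda_n}$, with $c_1$ so small that $|D(iy)|\le\lambda_n^{1/4}$ on $[0,y_n]$. On $[y_n/2,y_n]$ we have $|P(iy)|\ge cy_n^\ell$, which dominates $\lambda_n^{1/4}$ because $\ell\ge1$. So $|F(iy)|\ge cy_n^\ell$ there. By (4),

$$B^2\ge cy_n^{2\ell+1}\ge c\,\psi_{n,\ell}^2 .$$

This is impossible if $\beta$ is small enough. □

### 6.3. Proofs of the corollaries.

**6.3.1.** *Proof of Corollary* 4.2. If $E_\sigma(f)<\delta$, apply Theorem 3.1 to some $b\in\mathcal B_\sigma$ with $\|f-b\|_\infty<\delta$. This bounds the upper limit by $\sigma^2/4$.

If the lower limit is less than $\gamma$, there are $f_n$ within $\delta$ of $f$ such that $\sqrt nR_n(f_n,y_0)\le(\log n)^\gamma$ infinitely often. Theorem 4.1 gives $E_{2\sqrt\gamma}(f)\le\delta$, so $\gamma\ge\sigma_-^2/4$.

In the trigonometric case, $E_\ell(f)=0$. For $\sigma<\ell$, let $k$ be a Fejér density whose spectrum lies in $(-\eta,\eta)$, where $\eta<\min(1,\ell-\sigma)$. For every bounded $b\in\mathcal B_\sigma$,

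$$\|f-b\|_\infty\ge\Big|\int(f-b)(x)\,e^{-i\ell x}k(x)\,dx\Big|=|\beta_\ell|/2 .$$

Hence $\sigma_-=\sigma_+=\ell$. □

**6.3.2.** *Proof of Corollary* 4.3. Let $a<a_2<1$ and $a/a_2<a_1<1$, and put $\sigma=2\arcsin(a_2)/d$. The function

$$b(x)=\tfrac12+\tfrac12a_1\sin\big(\sigma(x-\tfrac12(x_1+x_2))\big)$$

has its values in a compact subset of $(0,1)$, and $b(x_2)-b(x_1)=a_1a_2>a$. The functions of Theorem 3.1 therefore satisfy the constraints for large $n$. Letting $a_2\downarrow a$ proves the upper bound.

Conversely, suppose that the infimum is below $n^{-1/2}(\log n)^\gamma$ infinitely often, where $\gamma>0$. Put $\sigma=2\sqrt\gamma$. Theorem 4.1 gives $b\in\mathcal B_\sigma$ satisfying the constraints.

The function $b_1=2b-1$ is entire of exponential type at most $\sigma$, and it is real with $|b_1|\le1$ on $\mathbb R$. Such a function satisfies the Duffin–Schaeffer inequality $b_1'^2+\sigma^2b_1^2\le\sigma^2$ on $\mathbb R$ [1, Section 11.4]. So $\theta=\arcsin b_1$ is $\sigma$-Lipschitz. Since

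$$2a\le\sin\theta(x_2)-\sin\theta(x_1)\le2\sin\frac{\theta(x_2)-\theta(x_1)}2,$$

we obtain $\arcsin a\le\sigma d/2=d\sqrt\gamma$. □

## 7. Proofs of Results for a Fixed Function

We again take $y_0=0$. The following lemma carries the approximation (2) into the complex plane.

**Lemma 7.1.** *Let $D$ be entire and real on $\mathbb R$. Suppose that $|D(x)|\le Ae^{(x^2-T^2)/2}$ on $\mathbb R$, and that $|D(z)|\le A(1+|z|)^ke^{x^2/2}$ for $|y|\le T$, where $k$ is a nonnegative integer. Then*

$$|D(z)|\le2^kA(1+|z|)^ke^{x^2/2-(T-|y|)^2/2},\qquad|y|\le T .$$

### 7.1. Proof of Theorem 5.1.

Suppose that, for some $\gamma>0$, we have $\sqrt nR_n(f,0)\le(\log n)^\gamma$ for infinitely many $n$. We must show that $f$ is a polynomial. Theorem 4.1 with $f_n=f$ gives

$$|f(z)|\le K(1+|z|)^ke^{\sigma|y|},$$

where we may take an integer $k\ge\max(1,2\gamma)$.

For such an $n$, put $T=\sqrt{\log n}$ and take $F$ from Lemma 2.2 with $B=T^{2\gamma}$. Lemma 7.1 applies to $F-f$ with $A=CT^ke^{\sigma T}$. For $|y|\le T/2$ and large $n$, it gives

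$$|F(iy)-f(iy)|\le CT^{2k}e^{\sigma T-T^2/8}\le1.$$

By (3), $|f(iy)|\le CT^k$ for these $y$.

Consider each quarter of the disc $|z|\le T/2$. The function $\log|f/(CT^k)|$ is nonpositive on the two straight sides, and at most $\sigma T$ on the arc. By [H2], it is bounded above by a constant for $|z|\le\sqrt T$. Thus

$$\max_{|z|\le\sqrt T}|f(z)|\le CT^k$$

for arbitrarily large $T$. Cauchy's estimates show that $f$ is a polynomial. □

### 7.2. Proof of Theorem 5.2.

Write $u^\star(t)=\int e^{itx}u(x)\,dx$, and let $f\in\mathcal B_\sigma$. Shifting the contour gives

$$(f\phi)^\star(t)=e^{-t^2/2}\int f(x+it)\phi(x)\,dx,\qquad\text{so}\qquad|(f\phi)^\star(t)|\le C(1+|t|)^ke^{\sigma|t|-t^2/2}.$$

Apply Lemma 2.1 with $u^\star(t)=e^{t^2/2}(f\phi)^\star(t)\mathbf 1_{|t|\le T}$ and $T=\sqrt{\log n}$. This gives $\sqrt nR_n(f,0)\le CT^{k+1}e^{\sigma T}$. The upper limit is therefore at most $\tau(f)$.

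Conversely, let $\sigma>0$ and suppose that $\sqrt nR_n(f,0)\le e^{\sigma\sqrt{\log n}}$ for all large $n$. It suffices to prove that $f\in\mathcal B_\sigma$.

For large integers $j$, let $F_j$ be given by Lemma 2.2 with $n=\lceil e^{j^2}\rceil$ and $B=e^{\sigma(j+1)}$. For $|y|\le j$, apply Lemma 7.1 to $F_{j+1}-F_j$ with $T=j$ and $k=1$. For $|y|>j$, use (3). In both cases,

$$|F_{j+1}(z)-F_j(z)|\le C(1+|z|)e^{x^2/2}\,e^{\sigma j-(j-|y|)_+^2/2}.$$

The sum over $j$ of the last factor is at most $Ce^{\sigma|y|}$. So $F_j$ converges locally uniformly to an entire function, which equals $f$ on $\mathbb R$ by (2). Moreover,

$$|f(z)|\le C(1+|z|)e^{x^2/2+\sigma|y|}.$$

Choose $K$ and $k\ge1$ such that $|f(x)|\le K|x+i|^k$ on $\mathbb R$. The function

$$v(z)=\log|f(z)|-\sigma y-\log(K|z+i|^k)$$

satisfies the assumptions of Lemma 2.3 for a fixed $L$ and every $N$. Letting $\Lambda\to\infty$ gives $v\le0$ in the upper half-plane. Hence $f\in\mathcal B_\sigma$. □

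### 7.3. Proof of Theorem 5.3.

Let $U_j$ be the set of bounded uniformly continuous $f$ such that $\sqrt nR_n(f,0)<(\log n)^{\omega_n}$ for some $n\ge j$. By (1), $U_j$ is open.

Bounded band-limited functions are dense in the space, by convolution with Fejér kernels. By Theorem 3.1, each of them is a uniform limit of elements of $U_j$. So $U_j$ is dense, and Baire's theorem applies to $\bigcap_jU_j$. The only bounded polynomials are the constants, which form a nowhere dense set. □

## 8. Proofs of Technical Lemmas

*Proof of Lemma* 2.2. Let $g_0$ be the Cauchy density and $h_0=g_0*\phi$, so that $h_0(t)\ge c/(1+t^2)$. For a real integrable function $\mu$ with compact support, put $\|\mu\|_0^2=\int(\mu*\phi)^2/h_0$. We first prove that

$$\Big|\int f\phi\,\mu\Big|\le8B\big(n^{-1/2}\|\mu\|_1+\|\mu\|_0\big). \tag{10}$$

By homogeneity, we may assume $\|\mu\|_1+\sqrt n\|\mu\|_0=1/2$. The number $m=\int\mu=\int\mu*\phi$ satisfies $|m|\le\min(\|\mu\|_1,\|\mu\|_0)$. Hence $\nu=\mu-mg_0$ has integral zero, and

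$$\|\nu\|_1\le1,\qquad\int\frac{(\nu*\phi)^2}{h_0}=\|\mu\|_0^2-m^2\le\frac1{4n}.$$

Let $\nu_\pm$ be the positive and negative parts of $\nu$. The functions

$$g_\pm=\nu_\pm+(1-\|\nu\|_1/2)\,g_0$$

are densities, with $g_\pm*\phi\ge h_0/2$. The $\chi^2$-divergence between the two laws of one observation is at most $1/(2n)$. For the whole sample it is at most $e^{1/2}-1<1$.

If an estimator has maximal risk $r$, the Cauchy–Schwarz inequality shows that its means under $g_+$ and $g_-$ differ by at most $r$. Its two biases are also at most $r$ in modulus, so $|\int f\phi\,\nu|\le3r$. It follows that

$$\Big|\int f\phi\,\mu\Big|\le3Bn^{-1/2}+B|m|\le4Bn^{-1/2},$$

which is (10).

Apply the Hahn–Banach theorem to the subspace of pairs $(\mu,\mu*\phi)$ in $\mathbb L_1\times\mathbb L_2(1/h_0)$. It gives real functions $e$ and $u$ such that

$$f\phi=e+u*\phi\ \text{ a.e.},\qquad\|e\|_\infty\le8Bn^{-1/2},\qquad\int u^2h_0\le64B^2 .$$

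Define $F(z)=\int u(t)e^{zt-t^2/2}dt$. This function is entire, and $u*\phi=F\phi$ on $\mathbb R$. Inequality (2) follows by continuity. The Cauchy–Schwarz inequality gives

$$|F(z)|^2\le CB^2\int(1+t^2)e^{2xt-t^2}dt,$$

which implies (3). Finally, $\int|F(iy)|^2dy=2\pi\int u^2(t)e^{-t^2}dt$ by Plancherel's formula, which implies (4). □

*Proof of Lemma* 6.1. Consider the harmonic function

$$W=\frac q{2\pi}\operatorname{Im}(\Lambda\sinh2w-w\cosh2w)=\frac q{2\pi}\big[(\Lambda\cosh2s-s\sinh2s)\sin2t-t\cosh2s\cos2t\big].$$

It vanishes on the bottom side. On the top side it equals $\frac q4\cosh2s\ge\frac q2\sinh^2s$. It is nonnegative on $Q$, because $\Lambda-|s|\ge1$ and $\sin2t\ge t\cos2t$.

Consequently $V-W-2Lt/\pi$ is at most $0$ on the bottom side, at most $\log^+\chi$ on the top side, and at most $Me^{2\Lambda}+|L|$ on the vertical sides. For $|s|\le1$, the harmonic measure of the vertical sides is

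$$\sum_{j\text{ odd}}\frac4{\pi j}\,\frac{\cosh2js}{\cosh2j(\Lambda-1)}\,\sin2jt\le Ce^{-2\Lambda}t .$$

The contribution of the top side is bounded by [H1]. It remains to note that $W\le\frac{q\Lambda}{2\pi}\cosh2s\sin2t+Cqt$ for $|s|\le1$. □

*Proof of Lemma* 2.3. Put $\sigma=\sqrt{2L/\Lambda}$, assume $\Lambda\ge8$, and define

$$z(w)=\frac{2\sigma}\pi(\Lambda\sinh w-w\cosh w).$$

This map need not be injective. We use only the following three properties.

First, $t\cos t\le\sin t$ and $s\sinh s\le|s|\cosh s$ imply that, on $Q$,

$$\operatorname{Im}z(w)\ge\frac{2\sigma}\pi(\Lambda-|s|-1)\cosh s\,\sin t\ge0 . \tag{11}$$

So $V=v\circ z$ is subharmonic near $Q$.

Secondly, $\operatorname{Re}z(s+i\pi/2)=\sigma\sinh s$. Hence $V\le\frac12\sigma^2\sinh^2s+L$ on the top side.

Thirdly, write $\Lambda\sinh w-w\cosh w=(\Lambda-w)\cosh w-\Lambda e^{-w}$. For $s\ge0$, this has modulus at most $e^{\Lambda-1}$ on the bottom side and at most $2e^{\Lambda-1}+1\le e^\Lambda$ on the vertical side. The case $s\le0$ is symmetric. On these three sides, therefore, $|z(w)|\le\sigma e^\Lambda\le N$. Since $z$ is real on the bottom side, $V\le0$ there. On the vertical sides,

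$$V\le L+\tfrac12\sigma^2e^{2\Lambda}\le\sigma^2e^{2\Lambda}.$$

Apply Lemma 6.1 with $q=M=\sigma^2$, $\chi=0$ and $L=\sigma^2\Lambda/2$. Together with (11), it gives, for $|s|\le1$ and $0<t\le1$,

$$V(w)\le\frac{\sigma^2t}\pi\big[\Lambda(1+\cosh2s)+C\big]\le\sigma\operatorname{Im}z(w)\cdot\frac t{\sin t}\cdot\frac{\Lambda(1+\cosh2s)+C}{2(\Lambda-2)}.$$

The product of the last two factors is at most $1+\eta$ when $|w|\le r$ and $\Lambda\ge\Lambda_0$, for suitable $r\le1/2$ and $\Lambda_0$ depending only on $\eta$.

On the circle $|w|=r$ we have $|\sinh w-\Lambda^{-1}w\cosh w-w|<r/2$. By Rouché's theorem, every point of modulus at most $\sigma\Lambda r/\pi=(r/\pi)\sqrt{2L\Lambda}$ equals $z(w)$ for some $|w|<r$. If the point has positive imaginary part, then $t>0$, by (11) and because $\operatorname{Im}z(w)$ is odd in $t$. At real points the conclusion is part of the assumption. □

*Proof of Lemma* 7.1. The function $D(z)e^{-z^2/2}(z+i)^{-k}$ is holomorphic and bounded in the strip $0\le y\le T$. Its modulus is at most $Ae^{-T^2/2}$ for $y=0$ and at most $2^kAe^{T^2/2}$ for $y=T$. By the three-lines theorem it is at most $2^kAe^{Ty-T^2/2}$ in the strip. This is the required bound for $y\ge0$, and the case $y\le0$ follows by symmetry. □

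## References

[1] R. P. Boas, *Entire Functions*, Academic Press, New York, 1954.

[2] C. Butucea and F. Comte, *Adaptive estimation of linear functionals in the convolution model and applications*, Bernoulli, 15 (2009), 69–98.

[3] D. L. Donoho and R. C. Liu, *Geometrizing rates of convergence, II*, Ann. Statist., 19 (1991), 633–667.

[4] G. H. Hardy, *A theorem concerning Fourier transforms*, J. London Math. Soc., 8 (1933), 227–231.

[5] B. Kang, Y. Polyanskiy and A. Teh, *Function estimation in the empirical Bayes setting*, arXiv:2601.18689, 2026.

[6] D. S. Lubinsky, *On the Bernstein constants of polynomial approximation*, Constr. Approx., 25 (2007), 303–366.

[7] C. Matias and M.-L. Taupin, *Minimax estimation of linear functionals in the convolution model*, Math. Methods Statist., 13 (2004), No. 3.

[8] L. Neyt, J. Toft and J. Vindas, *Quantitative uncertainty principles for time-frequency Gaussian decay*, arXiv:2508.03273, 2025.

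[9] M. Pensky, *Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity*, Ann. Statist., 45 (2017), 1516–1541.

[10] Y. Polyanskiy and Y. Wu, *Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens*, arXiv:1902.05616, 2021.

[11] M. Saucedo and S. Tikhonov, *Subcritical Fourier uncertainty principles*, arXiv:2404.07375, 2024.

[12] M.-L. Taupin, *Semi-parametric estimation in the nonlinear structural errors-in-variables model*, Ann. Statist., 29 (2001), 66–93.

[13] M. K. Vemuri, *Hermite expansions and Hardy's theorem*, arXiv:0801.2234, 2008.
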